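# k-Means Maximum Entropy Exploration Can Minimize Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Artificial curiosity algorithms often reward an agent with the change that a state causes in a learned objective. k-Means Maximum Entropy Exploration (KME) does this with an entropy estimate computed from a balanced Voronoi diagram. We ask whether the resulting reward points toward higher entropy, and show that it can point the opposite way even where the estimate is accurate. At a fixed point of the clustering, the cell averages of the reward, linearized in the step sizes, describe a flow along the nearest neighbor graph of the centers. For every smooth positive density on an interval, this flow runs toward higher density. With many clusters and the logarithmic objective, following it lowers entropy at a rate proportional to the total variation of the density. We construct fixed points with the same behavior in every dimension, for densities on a cube that depend on one coordinate. We then couple the stochastic algorithm to a policy gradient learner. Given one action that samples an interval uniformly and one that samples it from any other smooth positive density, KME learns the second. This holds when there are enough clusters, step sizes are small and the clustering starts near its fixed point.

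## 1 Introduction

A reinforcement learning (RL) agent improves by seeking reward, so it learns little where rewards are rare. Artificial curiosity supplies intrinsic rewards in the meantime (Schmidhuber, 1991). A common recipe keeps a model of the agent's experience, scores the model with an objective, and pays the agent whatever a new state adds to the score.

Maximum entropy exploration (Hazan et al., 2019) takes the objective to be the entropy of the state visitation distribution $p$. Up to a constant, its gradient is the surprisal $-\log p(s)$. For a histogram with exponential forgetting, the recipe recovers this gradient: to first order, the entropy increment is proportional to the centered surprisal of the new state's bin.

Nedergaard and Cook (2022) carry the recipe to continuous spaces. Their algorithm, KME, runs an online k-means whose additive weights equalize the cluster counts. Its objective is built from the radii of balls inscribed in the cells, and their theory relates this objective to entropy when there are many cells of equal probability. The agent, however, receives only increments of the objective. To our knowledge, nobody has asked whether these increments favor unlikely states.

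Here, we show that they can favor likely states, in the setting for which the theory was built. The mechanism is easiest to see on an interval. A center sits at the center of mass of its cell, so it is closer to the wall on the denser side, and that wall determines the inscribed ball. A visit just beyond the wall pushes it away from the center and enlarges the ball. The center later follows the wall, but the reward does not account for this.

We first describe the linearized reward at fixed points of the clustering (Theorem 1). We show that, with enough clusters, it lowers the entropy of every non-uniform positive $C^2$ density on an interval (Theorem 2). The same happens at fixed points that we construct in any dimension for such densities of one coordinate (Theorem 3). We then prove that the one-dimensional fixed point is stable when there are enough clusters (Theorem 4). Started near it with small step sizes, the stochastic algorithm approaches the minimum entropy policy of a two-action environment (Theorem 5).

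## 2 Related work

Hazan et al. (2019) use the gradient of the entropy as a reward. MEPOL (Mutti et al., 2021) differentiates a nearest neighbor entropy estimate, while APT (Liu and Abbeel, 2021) and RE3 (Seo et al., 2021) reward a function of the nearest neighbor distances themselves. Our results do not apply to these methods. Rewards defined as increments include learning progress (Schmidhuber, 1991) and prediction gain (Bellemare et al., 2016). Viteri et al. (2026) ask whether policies that maximize an intrinsic reward explore. Our question is whether an increment is an ascent direction for the objective it was taken from.

Balancing k-means through counts goes back to DeSieno (1988). Bouton and Pagès (1997) and So et al. (2022) analyze online k-means without weights, which is a stochastic gradient method. We borrow the displacement of a center of mass toward higher density from mean shift (Fukunaga and Hostetler, 1975). The accumulation of nearest neighbor edges at central points is known as hubness (Radovanović et al., 2010). Our proofs use a Lyapunov function with a cross term, as in hypocoercivity (Villani, 2009), and a separation of time scales (Borkar, 1997).

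## 3 Background

**Maximum entropy exploration.** The entropy of a density is $H(p)=-\int p\log p$. An agent that controls its state distribution freely and takes a natural gradient step on a reward $R$ replaces $p$ by $p_t\propto p\,e^{tR}$. Its entropy then changes at the rate
$$\dot H(R)=\tfrac{d}{dt}H(p_t)\big|_{t=0}=\operatorname{Cov}_p(R,-\log p).$$

**Weighted Voronoi diagrams.** A clustering $\theta=(\mu,w)$ has $k\ge2$ centers $\mu_i\in\mathbb R^d$ and weights $w_i$ summing to zero. The cell $c_i$ consists of the states $s$ for which $i$ minimizes $\|s-\mu_i\|-w_i$. Write
$$M_{ij}=\|\mu_i-\mu_j\|+w_i-w_j,\qquad M_i=\min_{j\ne i}M_{ij},$$
and let $m_i$ be a minimizing index, the *closest cluster* of $i$. When positive, $M_i/2$ is the radius of the largest ball about $\mu_i$ inside $c_i$.

**KME.** The objective is $L(\theta)=\sum_i f(M_i)$. KME uses $f=\log$ in theory and $f=\sqrt{\cdot}$ in practice. We cover both, up to a constant factor, by fixing $\nu\in[0,1]$ and taking $f'(t)=t^{\nu-1}$. We write the learning rate as $\epsilon\alpha$ and the balancing strength as $\epsilon\kappa$, with $\alpha,\kappa>0$. A state $s\in c_i$ moves center $i$ and increments its count, which gives
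$$\mu_i^+=\mu_i+\epsilon\alpha(s-\mu_i),\qquad w_j^+=w_j+\epsilon\kappa\left(\tfrac1k-\mathbf 1_{j=i}\right).\tag{1}$$
The intrinsic reward is $r(\theta,s)=L(\theta^+)-L(\theta)$.

## 4 Approach

We first compute the reward under idealized conditions, then show that the computation governs the stochastic algorithm. All proofs are in the appendix.

**Preliminaries.** Densities have bounded support, and cells are intersected with it. For a function $\phi$, let $\bar\phi_i$ be its conditional mean on $c_i$ under $p$. Let $e_{ij}=(\mu_i-\mu_j)/\|\mu_i-\mu_j\|$.

### 4.1 The reward as a flow

**Definition 1.** An *ideal diagram* for $p$ is a clustering in which every $M_i$ is positive, every cell has probability $1/k$, and every center is the center of mass of its cell.

These are the clusterings with positive $M_i$ at which the expected update (1) vanishes. Differentiating $L$ along (1) gives the *linearized reward* $R=\sum_jR_j$, where, with $m=m_j$,
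$$R_j(s)=f'(M_j)\Big(\big[\alpha\, e_{jm}\cdot(s-\mu_j)-\kappa\big]\mathbf 1_{c_j}(s)+\big[\alpha\, e_{mj}\cdot(s-\mu_m)+\kappa\big]\mathbf 1_{c_m}(s)\Big).\tag{2}$$
If closest clusters are unique, then $r(\theta,s)/\epsilon\to R(s)$ almost everywhere as $\epsilon\to0$. If there are ties, $L$ is not differentiable, and Theorems 1–3 refer to (2) with any choice of the $m_j$. Theorem 5 concerns the exact reward and allows ties.

**Theorem 1.** *At an ideal diagram in any dimension, the mean of $R$ on $c_i$ is $\kappa D_i$, where*
$$D_i=\sum_{j:\,m_j=i}f'(M_j)-f'(M_i).$$
*For bounded $\phi$, with $\Gamma_i=\int_{c_i}(s-\mu_i)\phi\,p$,*
$$\int R\phi\,p=\frac{\kappa}{k}\sum_jf'(M_j)\,(\bar\phi_{m_j}-\bar\phi_j)+\alpha\sum_jf'(M_j)\,e_{jm_j}\cdot(\Gamma_j-\Gamma_{m_j}).\tag{3}$$
*Moreover, $\sum_iD_i\,\chi(M_i-2w_i)\le0$ for every nondecreasing $\chi$.*

(Proof in Appendix 7.1.) Each cell passes reward to its closest cluster. A group of cells that no such edge enters or leaves therefore has mean reward zero, however rarely its states are visited per unit volume. When the weights are equal, the cell averages of the reward have nonpositive covariance with $\log M_i$, which is KME's own measure of surprisal.

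### 4.2 Entropy descent

On an interval we can compare the reward with the true surprisal.

**Theorem 2.** *Let $p$ be a positive $C^2$ density on $[0,1]$ and let $\phi\in C^2$. For each $k$ there is exactly one ideal diagram up to relabeling. Let $Z$ be the union of its closed cells that contain a zero of $p'$. For large $k$,*
$$\left|k^\nu\!\int R\phi\,p-\kappa\int\operatorname{sgn}(p')\,\phi'\,p^{1-\nu}\right|\le C\left(\frac{\kappa+\alpha}{k}+\kappa\int_Z|\phi'|\right).\tag{4}$$
*The constant $C$ and the threshold on $k$ depend only on a lower bound for $p$ and upper bounds for the $C^2$ norms of $p$ and $\phi$. In particular,*
$$\dot H(R)=k^{-\nu}\left[-\kappa\int|p'|\,p^{-\nu}+O\!\left(\frac{\kappa+\alpha}{k}\right)\right].$$

(Proof in Appendix 7.2.) For the logarithmic objective, $\dot H(R)$ tends to $-\kappa$ times the total variation of $p$. For every non-uniform $p$ and every fixed ratio $\kappa/\alpha$, the reward lowers entropy once $k$ is large. The effect also occurs at fixed points in higher dimensions.

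**Theorem 3.** *Let $d\ge2$, and let $p$ be a positive $C^2$ density on $[0,1]^d$ that depends only on the first coordinate. Fix an integer $A\ge2/\min p$. For every large $N$, with $h=1/(AN)$, there is an ideal diagram with $k=AN^d$ clusters such that the cells have diameter $O(h)$, the weights satisfy $|w_i-w_j|\le O(h)\|\mu_i-\mu_j\|$, and*
$$\dot H(R)=h^\nu\left[-\kappa\int\|\nabla p\|\,p^{-\nu}+O\big((\kappa+\alpha)h\big)\right].$$
*The implied constants depend only on $p$, $d$ and $A$.*

(Proof in Appendix 7.3.) The diagrams of both theorems satisfy every hypothesis of the density estimation theorem of Nedergaard and Cook (2022). The objective is also accurate on them. With $h=1/k$ when $d=1$, the proofs give $M_i=h/p(s)+O(h^2)$ for all $s\in c_i$. Hence
$$\log M_i=\log h-\log p(s)+O(h),\qquad\frac1k\sum_i\log M_i=\log h+H(p)+O(h).\tag{5}$$
The wrong sign therefore does not come from a loose entropy bound.

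### 4.3 Algorithm

**Clustering.** The mean dynamics of (1) are
$$\dot\mu_i=\alpha\int_{c_i}(s-\mu_i)\,p,\qquad\dot w_i=\kappa\Big(\tfrac1k-\int_{c_i}p\Big).\tag{6}$$

**Theorem 4.** *Let $p$ be a positive $C^2$ density on $[0,1]$. There is a $K$, depending only on a lower bound for $p$ and an upper bound for its $C^2$ norm, with the following property. If $k\ge K\max(1,\alpha/\kappa)$, then all eigenvalues of the Jacobian of (6) at the ideal diagram, restricted to $\sum_iw_i=0$, have negative real part.*

(Proof in Appendix 7.4.)

**Environment.** Let $g$ be a positive, non-constant $C^2$ density on $[0,1]$. There are two actions and no extrinsic reward. Each action draws a fresh state $s=(x,\zeta)\in\mathbb R\times\mathbb R^{d-1}$. Under action $0$ the coordinate $x$ is uniform on $[0,1]$, and under action $1$ it has density $g$. The coordinate $\zeta$ is independent, with a fixed density supported in a ball of radius $\sigma$ about the origin. It is absent when $d=1$.

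A policy takes action $1$ with probability $\lambda=1/(1+e^{-\xi})$, so $x$ has density $p_\lambda=1-\lambda+\lambda g$. The entropy is strictly concave in $\lambda$ and maximal at $0$. It is therefore strictly decreasing, and minimal at $\lambda=1$.

**Learning.** We use the on-policy scheme of KME with REINFORCE (Williams, 1992) as the RL algorithm. Each batch has three steps:

1. Draw $B$ independent action–state pairs $(a_b,s_b)$ from the current policy.
2. With the clustering frozen, set $\xi\leftarrow\xi+\beta\sum_b(a_b-\lambda)\,r(\theta,s_b)$.
3. Apply (1) to the $B$ states in turn. Shuffling them first does not change the law of the process.

**Theorem 5.** *There is a $K$ depending only on $g$ with the following property. Fix $d$, $B$, $\alpha$, $\kappa$, $k\ge K\max(1,\alpha/\kappa)$ and $0<\lambda_0<\lambda_1<1$. Then there are $T,\delta_0,\sigma_0,\beta_0>0$ such that the following holds whenever $\sigma\le\sigma_0$ and $0<\beta\le\beta_0$. Start from the policy $\lambda_0$ and a clustering within $\delta_0$ of the ideal diagram of $p_{\lambda_0}$, placed on the first axis. Then*
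$$\Pr\big(\lambda\ge\lambda_1\text{ after }\lceil T/(\beta\epsilon)\rceil\text{ batches}\big)\to1\qquad\text{as }\epsilon\to0.$$

(Proof in Appendix 7.5.) The policy may start arbitrarily close to the entropy maximizer, and it ends arbitrarily close to the minimizer.

## 5 Examples

The following are direct calculations for $f=\log$.

**Four clusters.** Let $p(x)=2x$ on $[0,1]$. The ideal diagram has walls at $\sqrt{i/4}$, and Theorem 1 gives the following rounded values.

| $i$ | $c_i$ | $\mu_i$ | $m_i$ | $1/M_i$ | $D_i$ |
|---|---|---|---|---|---|
| 1 | $[0,\,0.500]$ | 0.333 | 2 | 3.00 | −3.00 |
| 2 | $[0.500,\,0.707]$ | 0.609 | 3 | 5.12 | −2.12 |
| 3 | $[0.707,\,0.866]$ | 0.789 | 4 | 6.51 | 5.90 |
| 4 | $[0.866,\,1]$ | 0.935 | 3 | 7.29 | −0.78 |

The sparsest cell has the lowest mean reward. Continuing to sample from $p$ earns mean linearized reward zero, while switching to the uniform distribution earns about $0.13\alpha-1.11\kappa$.

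**Unimodal densities.** Let $p$ be as in Theorem 2, with a single critical point at an interior maximum $x^*$. Integrating (4) by parts gives
$$\int R\phi\,p\;\to\;\kappa\Big[2\phi(x^*)p(x^*)-\phi(0)p(0)-\phi(1)p(1)-\int\phi\,|p'|\Big].$$
In this weak sense the reward is $-\kappa|(\log p)'|$, with a bonus at the mode and penalties at the endpoints. For a truncated Gaussian, the reward falls linearly with the distance from the mode.

## 6 Discussion and conclusion

Our results send the step sizes to zero at a fixed number of clusters. They do not cover the hyperparameters or the zero initialization used in the experiments of Nedergaard and Cook (2022), and they do not contradict those experiments. The diagrams of Theorem 3 are exact fixed points, but we have not shown that they are stable. For $d\ge2$, Theorem 5 requires a corridor whose width depends on $k$. The sign of the reward at the diagrams that KME selects for general densities in higher dimensions remains open.

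The analysis suggests a repair at no extra cost: reward a state in $c_i$ with $\log M_i$ itself. By (5), on the diagrams of Theorems 2 and 3 this reward has entropy rate $\operatorname{Var}_p(\log p)+O(h)$, which is the rate of the true gradient up to $O(h)$. It parallels the rewards of APT and RE3.

More generally, the accuracy of an entropy estimate does not justify using its increments as rewards. An increment measures the first response of the estimator to a state. The change in entropy is reflected only after the estimator has settled again, and for KME the two can have opposite signs.

## 7 Appendix

### 7.1 Proof of Theorem 1

Multiply (2) by $\phi p$, integrate using $\int_{c_i}p=1/k$, and sum over $j$. This gives (3). If $\phi$ is constant on each cell, every $\Gamma_i$ vanishes, because $\mu_i$ is the center of mass. Taking $\phi=\mathbf 1_{c_i}$ gives the cell means. The same calculation shows that $\int R_j\,p=0$ for each $j$.

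Finally, $M_{m_j}\le M_{m_jj}=M_j-2w_j+2w_{m_j}$. Hence every term of
$$\sum_iD_i\chi(M_i-2w_i)=\sum_jf'(M_j)\big[\chi(M_{m_j}-2w_{m_j})-\chi(M_j-2w_j)\big]$$
is nonpositive. $\square$

### 7.2 Proof of Theorem 2

**The ideal diagram.** Order the centers. Positivity of all $M_i$ means that $|w_i-w_j|<|\mu_i-\mu_j|$. The cells are then the intervals $[q_{i-1},q_i]$, where $q_0=0$, $q_k=1$ and
$$q_i=\tfrac12(\mu_i+\mu_{i+1}+w_i-w_{i+1})\in(\mu_i,\mu_{i+1}).$$
Balance forces $q_i$ to be the $i/k$ quantile. The center of mass condition then determines $\mu$, and the display determines $w$. Conversely, these choices define an ideal diagram.

Put $\ell_i^+=q_i-\mu_i$, $\ell_i^-=\mu_i-q_{i-1}$ and $\ell_i=\ell_i^++\ell_i^-$. Then $M_{i,i\pm1}=2\ell_i^\pm$. For $l>i$ we have $M_{il}=\sum_{j=i}^{l-1}M_{j,j+1}$, and likewise for $l<i$. Thus $m_i=i+\varsigma_i$ with $\varsigma_i=\pm1$.

If $1<i<k$ and $p$ is strictly monotone on $c_i$, the center of mass lies strictly on the denser side of the midpoint. Therefore
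$$\varsigma_i=\operatorname{sgn}p'\quad\text{on every interior cell that contains no zero of }p'.\tag{7}$$

**Expansions.** Let $h=1/k$ and $\omega_i=(p'/p)(\mu_i)$. Taylor expansion about the midpoint $z$ of $c_i$ gives $h=\ell_ip(z)+O(h^3)$ and $\int_{c_i}(x-z)p=\ell_i^3p'(z)/12+O(h^4)$. Consequently $\ell_i=h/p(x)+O(h^2)$ for $x\in c_i$, and
$$\ell_{i+1}-\ell_i=-\ell_i^2\omega_i+O(h^3),\qquad\ell_i^\pm=\frac{\ell_i}2\mp\frac{\ell_i^2\omega_i}{12}+O(h^3).\tag{8}$$
In particular $w_i-w_{i+1}=\ell_i^+-\ell_{i+1}^-=O(h^2)$. Using the center of mass condition for the last two estimates, we also get
$$M_j=\ell_j+O(h^2),\quad\mu_{m_j}-\mu_j=\varsigma_j\ell_j+O(h^2),\quad\bar\phi_j=\phi(\mu_j)+O(h^2),\quad\Gamma_j=O(h^2/k).\tag{9}$$

**Summation.** By (9), the second sum in (3) is $O(h^{\nu+1})$. The terms of the first sum satisfy
$$\tfrac1kf'(M_j)(\bar\phi_{m_j}-\bar\phi_j)=h\,\ell_j^\nu\big(\varsigma_j\phi'(\mu_j)+O(h)\big)=h^\nu\int_{c_j}\varsigma_j\phi'p^{1-\nu}+O(h^{\nu+2}).$$
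Sum over $j$ and apply (7). The two end cells contribute an error $O(h^{\nu+1})$, and the cells in $Z$ an error $O(h^\nu\int_Z|\phi'|)$. This proves (4).

If $\phi'$ vanishes wherever $p'$ does, then $|\phi'|=O(h)$ on $Z$. This applies to $\phi=-\log p$. Since $\int Rp=0$, the formula for $\dot H(R)$ follows. $\square$

### 7.3 Proof of Theorem 3

Regard $p$ as a density on $[0,1]$. Let $q_i,\mu_i^0,\ell_i,\ell_i^\pm,\omega_i$ belong to its one-dimensional ideal diagram with $1/h=AN$ clusters.

Cut the cube into $N^{d-1}$ columns parallel to the first axis, with cubic cross-sections of side $1/N$. On the axis of every column, place centers at the same heights $\mu_1<\dots<\mu_{AN}$ with the same weights. Each state is then assigned to a center of its own column.

Write a point of a column as $(x,y)$, where $y$ is its displacement from the axis, and let $\langle\cdot\rangle$ denote the average over $y$. Put
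$$o_i=\tfrac12(\mu_i+\mu_{i+1}),\qquad b_i=\tfrac12(\mu_{i+1}-\mu_i),\qquad\tau_i=\tfrac12(w_i-w_{i+1}).$$
For $|\tau_i|<b_i$, cluster $i$ is preferred to cluster $i+1$ exactly to the left of the hyperboloid sheet
$$x=X_i(y)=o_i+\tau_i\sqrt{1+\|y\|^2/(b_i^2-\tau_i^2)}.$$

**Existence.** Let $\mu$ lie in the box $|\mu_i-\mu_i^0|\le h^2$. Then $b_i$ is of order $h$, and $o_i-q_i=O(h^2)$ by (8). The sheet is strictly increasing in $\tau_i$, and it lies on either side of $q_i$ at $\tau_i=\pm|o_i-q_i|$. So there is a unique $\tau_i=O(h^2)$, continuous in $\mu$, with
$$\Big\langle\int_{q_i}^{X_i}p\Big\rangle=0.\tag{10}$$
Since $\|y\|=O(h)$, we have $X_i-q_i=O(h^2)$. The sheets are therefore ordered, the cells are the regions between consecutive sheets, and (10) makes the diagram balanced.

By symmetry, each center of mass lies on the axis of its column. By (10),
$$\Big\langle\int_{q_i}^{X_i}x\,p\Big\rangle=\Big\langle\int_{q_i}^{X_i}(x-q_i)\,p\Big\rangle=O(h^4),$$
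so the center of mass of cell $i$ has height $\mu_i^0+O(h^3)$. For small $h$, the map from $\mu$ to these heights is a continuous map of the box into itself. Brouwer's theorem gives a fixed point, and it satisfies $\mu_i=\mu_i^0+O(h^3)$.

Since $\tau_i=O(h^2)$, any two weights differ by at most $O(h)$ times the distance between their centers. All $M_i$ are therefore positive, and the diagram is ideal.

**Closest clusters.** A center in another column has weighted distance at least $(1-O(h))Ah$. A neighbor in the same column has weighted distance $\ell_i+O(h^2)\le Ah/2+O(h^2)$. As in Appendix 7.2, it follows that $m_i=i\pm1$ in the same column.

Let $\Theta_i\ge1$ be the average of the square root in $X_i$. Expanding (10) gives $o_i+\tau_i\Theta_i=q_i+O(h^4)$. By (8),
$$2b_i=\frac{\ell_i+\ell_{i+1}}2+O(h^3),\qquad2\tau_i=\frac{\ell_i^+-\ell_{i+1}^-}{\Theta_i}+O(h^3)=\frac{\ell_i^2\omega_i}{3\Theta_i}+O(h^3).$$
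For interior $i$ we have $M_{i,i+1}=2b_i+2\tau_i$ and $M_{i,i-1}=2b_{i-1}-2\tau_{i-1}$. Hence
$$M_{i,i+1}-M_{i,i-1}=-\ell_i^2\omega_i\Big(1-\frac1{3\Theta_i}-\frac1{3\Theta_{i-1}}\Big)+O(h^3).$$
The bracket is at least $1/3$. So $m_i-i=\operatorname{sgn}p'$ on every interior cell with $|\omega_i|\ge Ch$, for a suitable constant $C$.

**Summation.** Take $\phi=-\log p$. The estimates (9) hold for this diagram, and averaging over all cells is the same as averaging over one column. On the cells with $|\omega_i|<Ch$ we have $\phi'=O(h)$. The summation in Appendix 7.2 now gives the claim. $\square$

### 7.4 Proof of Theorem 4

Rescale time by $\alpha$ and put $\rho=\kappa/\alpha$. We use the notation of Appendix 7.2 and write $P_i=p(q_i)$. Positive constants $c,C$ depend only on the stated bounds for $p$.

Let $v$ and $u$ be perturbations of $\mu$ and $w$, with $\sum_iu_i=0$. For $1\le i<k$ set
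$$S_i=v_i+v_{i+1},\qquad y_i=u_i-u_{i+1},\qquad z_i=\tfrac12P_i(S_i+y_i),$$
and set $z_0=z_k=0$. The linearization of (6) is
$$\dot v_i=-hv_i+\ell_i^+z_i+\ell_i^-z_{i-1},\qquad\dot u_i=-\rho(z_i-z_{i-1}).$$
Let $\mathcal E^2=v_1^2+v_k^2+\sum_{i<k}(v_{i+1}-v_i)^2$. The Cauchy–Schwarz inequality and the identity $S_i^2+(v_{i+1}-v_i)^2=2v_i^2+2v_{i+1}^2$ give
$$\|v\|\le k\mathcal E,\qquad\|u\|\le k\|y\|,\qquad\|v\|^2\le\|S\|^2+\mathcal E^2.\tag{11}$$

**Energy.** Let $V_1=\sum_iv_i^2/\ell_i+\|u\|^2/(2\rho)$, and write $2\ell_i^\pm/\ell_i=1\mp\vartheta_i$. By (8), $\vartheta_i=O(h)$ and $\vartheta_{i+1}-\vartheta_i=O(h^2)$. So $\gamma_i=\vartheta_{i+1}v_{i+1}-\vartheta_iv_i$ satisfies $\|\gamma\|\le C(h\mathcal E+h^2\|v\|)\le Ch\mathcal E$. Summation by parts gives
$$\dot V_1=-2\sum_i\frac h{\ell_i}v_i^2+\sum_{i<k}z_i(S_i+\gamma_i-y_i).$$
Substituting $z_i$ and using the identity for $S_i^2$, we obtain
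$$\dot V_1=\sum_i\Big(P_{i-1}+P_i-\frac{2h}{\ell_i}\Big)v_i^2-P_0v_1^2-P_kv_k^2-\frac12\sum_{i<k}P_i\big[(v_{i+1}-v_i)^2+y_i^2-\gamma_i(S_i+y_i)\big].$$
The first coefficient is $O(h^2)$ by the trapezoid rule, since $h/\ell_i$ is the average of $p$ on $c_i$. The terms containing $\gamma$ are at most $Ch\mathcal E(\|v\|+\|y\|)$. By Young's inequality, for large $k$,
$$\dot V_1\le C_1h^2\|v\|^2-c_1(\mathcal E^2+\|y\|^2).$$

**Cross term.** Let $U_i=u_1+\dots+u_i$ and $V_2=\sum_{i<k}U_iS_i$. Then $\dot U_i=-\rho z_i$ and $\|U\|\le k\|u\|\le k^2\|y\|$.

Since $\ell_i^+P_i+\ell_i^-P_{i-1}=h+O(h^2)$, the equation for $\dot v$ and (11) give $\|\dot v\|\le Ch(\mathcal E+\|y\|)$. The end indices are covered by the terms $v_1^2$ and $v_k^2$ in $\mathcal E^2$. Therefore
$$\dot V_2\le-c_2\rho\|S\|^2+C\rho\|y\|^2+Ck(\mathcal E^2+\|y\|^2).$$

Set $V=V_1+\frac{C_1h^2}{c_2\rho}V_2$. By the last inequality in (11),
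$$\dot V\le-\big(c_1-Ch^2-Ch/\rho\big)(\mathcal E^2+\|y\|^2).$$
This is negative definite when $k\ge K\max(1,1/\rho)$ with $K$ large.

Finally, $V_1\ge ck\|v\|^2+\|u\|^2/(2\rho)$, while the added term is bounded in absolute value by
$$\frac{Ch}{\rho}\|u\|\|v\|\le\frac{\|u\|^2}{4\rho}+\frac{C^2h^2}{\rho}\|v\|^2.$$
So $V$ is positive definite for the same $k$, and Lyapunov's criterion applies. $\square$

### 7.5 Proof of Theorem 5

Let $\theta^*(\lambda)$ be the ideal diagram of $p_\lambda$ on the first axis, with centers $\mu_j^*$, and let $h=1/k$. Put $\phi_\lambda=(g-1)/p_\lambda$, so that $\phi_\lambda'=g'/p_\lambda^2$. The bounds required by Theorems 2 and 4 hold uniformly in $\lambda\in[0,1]$.

Let $\xi_0,\xi_1$ be the logits of $\lambda_0,\lambda_1$. Call $(\theta,\lambda)$ *$\delta$-close* if $\xi\ge\xi_0-2$ and $\tilde\theta=\theta-\theta^*(\lambda)$ has norm at most $\delta$. Constants $C_g$ depend only on $g$. Constants $C$ may also depend on $d,k,\alpha,\kappa,B,\lambda_0$, but not on $\epsilon,\beta,\sigma,\delta$ or $T$.

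**Local structure.** At $\theta^*$, each point of the segment has a unique best cluster, except at the walls. At a wall exactly two clusters tie, and the difference of their weighted distances has nonzero derivative in $x$.

By the implicit function theorem, for small $\delta$ and $\sigma$ the cells cut each segment $[0,1]\times\{\zeta\}$ into $k$ intervals whose endpoints are smooth in $(\theta,\zeta)$. The expected update (1) is therefore $\epsilon F(\theta,\lambda)$, where $F$ is Lipschitz in $\theta$ and
$$F(\theta,\lambda)=J(\lambda)\tilde\theta+O(\|\tilde\theta\|^2+\sigma).\tag{12}$$
Transverse displacements of the centers do not move the walls to first order. So $J(\lambda)$ is block diagonal, consisting of the Jacobian in Theorem 4 and a transverse block $-\alpha hI$. Its eigenvalues have negative real part, and both $J$ and $\theta^*$ are $C^1$ in $\lambda$.

Near $\theta^*$, each $M_j$ is bounded below and is attained at $j\pm1$. Thus $\Delta_j=f(M_j(\theta^+))-f(M_j(\theta))$ vanishes unless $s$ is assigned to $j-1$, $j$ or $j+1$. For small $\delta,\sigma,\epsilon$ it satisfies $|\Delta_j|\le C_g\epsilon(\kappa+\alpha)h^{\nu-1}$.

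**Step 1: the advantage.** The expected change of $\xi$ in a batch is $\beta B\lambda(1-\lambda)\mathcal A$, where
$$\mathcal A=\mathbb E[r\mid a=1]-\mathbb E[r\mid a=0]=\mathbb E[\phi_\lambda(x)\,r].$$
With $\bar\Delta_j=\mathbb E\Delta_j$, we decompose it as
$$\mathcal A=\sum_j\phi_\lambda(\mu_j^*)\,\bar\Delta_j+G,\qquad G=\sum_j\mathbb E\big[(\phi_\lambda(x)-\phi_\lambda(\mu_j^*))\,\Delta_j\big].\tag{13}$$

Call $j$ *clear* if $1<j<k$ and $|g'|\ge h$ on its ideal cell. For clear $j$, the gap $|\ell_j^+-\ell_j^-|$ is bounded below uniformly over $\xi\ge\xi_0-2$. The closest cluster of $j$ is then constant near $\theta^*$. Since $\int R_jp_\lambda=0$, the $j$th term of $G/\epsilon$ tends uniformly to $\int R_j\phi_\lambda p_\lambda$ as $\delta,\sigma,\epsilon\to0$.

For every other $j$, the variable $\Delta_j$ vanishes outside an event of probability at most $4h$. On that event $|\phi_\lambda(x)-\phi_\lambda(\mu_j^*)|$ is at most $C_gh^2$ for interior $j$, and at most $C_gh$ for the two ends. These terms contribute at most $C_g(\kappa+\alpha)h^{\nu+1}$ to $G/\epsilon$ in absolute value. The same bound holds for their contribution to $\int R\phi_\lambda p_\lambda$.

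Since $\phi_\lambda'$ vanishes wherever $p_\lambda'$ does, (4) gives
$$\frac G\epsilon\ge h^\nu\Big[\kappa\int|g'|\,p_\lambda^{-1-\nu}-C_g(\kappa+\alpha)h\Big]-o(1).$$
The integral is bounded below uniformly in $\lambda$. Choose $K$ large enough, depending only on $g$. Then there is a $c_0>0$ such that $G\ge c_0\epsilon$ at all $\delta$-close pairs, for all small $\delta,\sigma,\epsilon$.

Now fix $T\ge1$ with
$$TBc_0\min_{\xi_0-1\le\xi\le\xi_1+1}\lambda(1-\lambda)>\xi_1-\xi_0+2.\tag{14}$$
Index batches by $t$ and put $t_{\max}=\lceil T/(\beta\epsilon)\rceil$. Let $t^*$ be the smaller of $t_{\max}$ and the first time at which $(\theta_t,\lambda_t)$ is not $\delta$-close.

Each martingale below is stopped at $t^*$, has increments at most $C\epsilon$, and has at most $Bt_{\max}$ steps. By Doob's inequality its supremum tends to zero in probability as $\epsilon\to0$. From here on, $o(1)$ denotes such terms.

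**Step 2: the clustering tracks the policy.** Let $Q(\lambda)$ be the positive definite solution of $J^\top Q+QJ=-I$, which is $C^1$ in $\lambda$. Put $W_t=\tilde\theta_t^\top Q(\lambda_t)\tilde\theta_t$.

In one batch, $\theta$ moves by at most $C\epsilon$ and $\lambda$ by at most $C\beta\epsilon$. By (12), for small $\delta$ and $t<t^*$, the conditional drift satisfies
$$\mathbb E_t[W_{t+1}-W_t]\le-\tfrac\epsilon2\|\tilde\theta_t\|^2+C\epsilon(\sigma^2+\beta^2+\epsilon).$$
It is nonpositive whenever $W_t$ exceeds a level $C(\sigma^2+\beta^2+\epsilon)$. Summing increments since the last visit below this level, or since time $0$ if there was none, gives
$$\max_{t\le t^*}\|\tilde\theta_t\|\le C(\delta_0+\sigma+\beta)+o(1).\tag{15}$$

**Step 3: the first sum in (13) is negligible.** This step handles ties. Let $m$ be a closest cluster of $j$ before an update. Then
$$\Delta_j\le f(M_{jm}(\theta^+))-f(M_{jm}(\theta)).$$
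The function $f(M_{jm})$ is smooth. By (12), $\bar\Delta_j\le\epsilon\delta'$ with $\delta'=C(\delta+\sigma+\epsilon)$. This holds at every clustering visited before $t^*$, including those inside batches.

Sum the nonnegative quantities $\epsilon\delta'-\bar\Delta_j$ over all individual updates before $t^*$. Up to a martingale, the sum of the $\bar\Delta_j$ telescopes to the total change in $f(M_j)$, which is bounded. The whole sum is therefore at most $Bt_{\max}\epsilon\delta'+C+o(1)$.

By nonnegativity, the same bound holds if we keep only the first update of each batch. Since $|\bar\Delta_j|\le\epsilon\delta'+(\epsilon\delta'-\bar\Delta_j)$, we conclude that
$$\beta\sum_{t<t^*}|\bar\Delta_j(\theta_t,\lambda_t)|\le C(T\delta'+\beta)+o(1).\tag{16}$$

**Step 4: conclusion.** By Step 1, (13) and (16), for all $t\le t'\le t^*$,
$$\xi_{t'}-\xi_t\ge\beta\epsilon Bc_0\sum_{t\le n<t'}\lambda_n(1-\lambda_n)-C(T\delta'+\beta)-o(1).\tag{17}$$
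Here $\xi_n$ and $\lambda_n$ denote the values after $n$ batches, and we write $\xi^\dagger$ for the logit of the target $\lambda_1$ to avoid a clash of indices.

First choose $\delta$, and then $\delta_0,\sigma_0,\beta_0$, so small that two bounds hold with probability tending to one: the error in (17) is at most $1$, and the right side of (15) is at most $\delta/2$. On this event the logit never falls more than $1$ below its initial value before stopping. Neither stopping condition can then occur, so $t^*=t_{\max}$.

If the logit stayed below $\xi^\dagger+1$ throughout, (14) and (17) would force it above $\xi^\dagger+1$ at time $t_{\max}$, a contradiction. It therefore reaches $\xi^\dagger+1$ at some time. Applying (17) from that time shows that it is at least $\xi^\dagger$ at time $t_{\max}$. $\square$
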